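# A Pathwise Flat Loss Theorem and Distribution-Free Order Selection in High-Dimensional Vector Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

Order selection in vector autoregressive (VAR) models relies on the loss becoming flat at the true order. Hellstern and Shojaie (2025) establish this property for the population loss of a stable process. We prove a deterministic version for the sample. Beyond the true order, the least squares partial canonical correlations of any VAR are bounded, up to an absolute constant, by a Hankel norm of the sample autocorrelations of its innovations. A companion bound shows that the last true lag remains visible. For independent and identically distributed innovations, the average spurious correlation over $k$ series has expectation at most $C\sqrt{kp_{\max}/n}$, where $n$ is the sample size and $p_{\max}$ the largest fitted order. This holds for all coefficient matrices, including unit and explosive roots, and for all innovation laws, with no moment condition. Its dependence on $k$ and $n$ is already attained by Gaussian white noise. We deduce an order estimator that is consistent whenever $kp_{\max}=o(n)$ and the standardized last coefficient does not vanish. In contrast, every log determinant criterion with a deterministic penalty can fail once $k\gg\sqrt n$.

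## 1 Introduction

Vector autoregressions are a standard description of multivariate time series, and their lag order usually has to be estimated. This choice comes at the start of an analysis. At that stage one does not know whether the process is stable or how heavy its tails are, and the number of series may be large. A guarantee for order selection is most useful if it depends on none of these features.

The common procedures are AIC (Akaike, 1974), BIC (Schwarz, 1978) and the Hannan–Quinn criterion (HQ; Hannan and Quinn, 1979). Each penalizes the log determinant of the residual covariance. Their theory has been extended in three separate directions.

The first concerns the characteristic roots. Paulsen (1984) and Tsay (1984) allowed unit roots, and Pötscher (1989) studied explosive ones. Nielsen (2006, 2008), whose work is closest to ours, covers all root configurations. His results are asymptotic for a fixed process of fixed dimension. They require martingale difference innovations with more than four moments, or more than two in special cases.

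The second concerns tails. Knight (1989) treated stationary univariate autoregressions whose innovations are attracted to a stable law.

The third concerns dimension. Gonzalo and Pitarakis (2002) showed how strongly it affects the criteria. Random matrix results for large nonstationary VARs, such as those of Bykhovskaya and Gorin (2022), use Gaussian errors and low rank restrictions on the coefficients.

Hellstern and Shojaie (2025) take a different starting point. Their mean square information criterion (MIC) uses no likelihood. It rests on the flatness of the expected squared error beyond the true order, and they stress that consistent autocovariances are all it needs. Their proof transfers flatness from the population to the sample by continuity. It therefore needs stability, finite variance and fixed dimension, and they leave high dimensions as future work.

We show that the population can be removed from the argument. Flatness is a property of each sample path, and it is controlled by the autocorrelations of the *innovations* alone. The resulting inequality has an absolute constant, so it handles roots, tails and dimension together. To our knowledge, it is the first bound of this kind.

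Section 2 explains the idea for one series. Section 3 states the multivariate inequality and its distribution-free consequence. Section 4 derives an order estimator and compares it with the classical criteria, and Section 5 concludes. Proofs are in the Appendix.

*Notation:* We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and Schatten norms. The sum of the $d$ largest singular values is $\|\cdot\|_{(d)}$. The orthogonal projection onto $X$ is $P_X$, and $P_X^\perp=I-P_X$. The lag operator is $L$. An integral with no displayed measure is an average over the unit circle. The letter $C$ denotes absolute constants, which may change between occurrences.

## 2 The idea in one dimension

Let $z$ be a nonzero, finitely supported real sequence. Let $a$ be a real polynomial of degree at most $p$, scaled so that $e=a(L)z$ has unit norm. We assume nothing about its zeros.

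Fit an autoregression of order $p$ by the Yule–Walker equations, with polynomial $\hat a$ and normalized residual $f$. Let $\mu_e$ and $\mu_f$ be the periodograms of $e$ and $f$, viewed as probability measures on the circle. Then $\mu_e=q\mu_f$ with $q\propto|a/\hat a|^2$. The fit reproduces the autocovariances up to lag $p$, so $\int q=1$.

The partial autocorrelation at lag $p+1$ is
$$\alpha=\int\zeta\Theta\,d\mu_f,\qquad \Theta(\zeta)=\zeta^p\hat a(1/\zeta)/\hat a(\zeta).$$
The *fitted* polynomial is always stable. Hence $\Theta$ and $q\Theta$ are analytic in the disc, and $\int\zeta\Theta=\int q\zeta\Theta=0$.

Put $\phi=\operatorname{sign}(\alpha)\operatorname{Re}(\zeta\Theta)$ and $\psi=\min\{(2-\phi)/q,\,6\}$. Since $1/q\ge2-q$,
$$q\psi\le2-\phi,\qquad \psi\ge(2-\phi)(2-q).$$
Integrate the first inequality against $\mu_f$ and the second over the circle. This gives
$$|\alpha|\le\int\psi-\int\psi\,d\mu_e .$$

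A spurious lag therefore forces the periodogram of the innovations to deviate from a constant. The deviation is detected by a bounded function $\psi$ whose complexity depends only on $p$. The location of the roots has played no part.

## 3 Extension to arbitrary dimension

We observe $z_0,\dots,z_n\in\mathbb R^k$, where
$$z_t=\nu+\sum_{i=1}^{p_0}A_iz_{t-i}+\epsilon_t,\qquad t=1,\dots,n. \tag{1}$$
The intercept, coefficients, initial values and innovations are arbitrary (Assumption 1 in Appendix A).

For $1\le m\le n$, regress both $z_t$ and $z_{t-m}$ on $1,z_{t-1},\dots,z_{t-m+1}$ over $t=m,\dots,n$. Let $r_{m,1}\ge\dots\ge r_{m,k}$ be the canonical correlations between the two sets of residuals, padded with zeros if necessary. Define
$$\bar r_m=\frac1k\sum_{i=1}^kr_{m,i}.$$

These correlations describe the drop in the sample loss. Let $\hat\Sigma_{m-1}$ and $\hat\Sigma_m$ be the residual covariances at orders $m-1$ and $m$ on this sample. When $\hat\Sigma_{m-1}$ is invertible, the $r_{m,i}^2$ are the eigenvalues of $\hat\Sigma_{m-1}^{-1}(\hat\Sigma_{m-1}-\hat\Sigma_m)$. The standardized mean squared error thus falls by a fraction between $\bar r_m^2$ and $\bar r_m$.

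We next measure how white the innovations are. Put
$$S=\sum_{t=1}^n(\epsilon_t-\bar\epsilon)(\epsilon_t-\bar\epsilon)^T,\qquad v_t=S^{-1/2}(\epsilon_t-\bar\epsilon)\quad(1\le t\le n),$$
and $v_t=0$ for all other integers $t$. If $S$ is singular, we work in its range. Two extra coordinates record the ends of the sample:
$$e_t=\big(v_t^T,\ 1\{t=0\},\ 1\{t=n+1\}\big)^T,\qquad \rho_h=\sum_te_te_{t-h}^T.$$
The leading block of $\rho_h$ is the usual standardized sample autocovariance. For $0<\theta\le1$, define a block Hankel matrix and a whiteness index by
$$\mathbf H_\theta=\left(\frac{\theta^{\,i+j-1}\rho_{i+j-1}}{i+j-1}\right)_{i,j\ge1},\qquad
w_m=\inf_{0<\theta<1}\left\{\frac{\|\mathbf H_\theta\|_{(km)}}{k}+\big(m(1-\theta)\big)^{1/4}\right\}. \tag{2}$$
The index is nondecreasing in $m$ and involves only the innovations. The parameter $\theta$ allows distant lags to be discounted. Letting $\theta\to1$ bounds the index by a weighted portmanteau statistic:
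$$w_m\le\frac{\|\mathbf H_1\|_{(km)}}k\le\Big(\frac mk\sum_{h\ge1}\frac{\|\rho_h\|_F^2}{h}\Big)^{1/2}.$$

Finally, for $p_0\ge1$, we measure the strength of the last lag by
$$\beta=\frac{\|R\|_1}{k},\qquad R=W^{-1/2}S^{-1}A_{p_0}W^{-1/2},\qquad W=S^{-1}+\sum_{i=1}^{p_0}A_i^TS^{-1}A_i .$$
We set $\beta=0$ if $S$ is singular. Up to sign, $R$ is a matrix version of the inverse autocorrelation of Cleveland (1972). It is defined for all roots, and $\|R\|\le1$. Its singular values do not depend on the coordinates used for $z_t$.

**Theorem 1 (Pathwise flat loss).** *Under Assumption 1,*
$$\bar r_m\le Cw_m\quad\text{for every } p_0<m\le n.$$
*If $1\le p_0\le n$, then also*
$$\bar r_{p_0}\ge\frac{\beta}{4(p_0+1)}-Cw_{p_0}.$$

A first consequence is that consistent autocovariances of the innovations suffice, whether or not the process has autocovariances of its own.

**Corollary 1 (Flat loss without stability).** *Fix $k$ and the coefficients, with $A_{p_0}\neq0$. Suppose that $\bar\epsilon\to0$ and $n^{-1}\sum_{t>h}\epsilon_t\epsilon_{t-h}^T\to\Sigma\,1\{h=0\}$ for each $h\ge0$, where $\Sigma$ is positive definite. Then $\liminf\bar r_{p_0}>0$, and $\bar r_m\to0$ for each $m>p_0$.*

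These conditions hold almost surely for every stationary ergodic white noise with nonsingular covariance. No martingale structure is needed.

The second consequence is a rate that does not depend on the innovation law. It requires only that $\epsilon_1,\dots,\epsilon_n$ be exchangeable (Assumption 2).

**Theorem 2 (Distribution-free rate).** *Under Assumptions 1 and 2, $\mathbb Ew_m\le C\sqrt{km/n}$ whenever $km<n$. Consequently, if $p_0<p_{\max}<n/k$,*
$$\mathbb E\max_{p_0<m\le p_{\max}}\bar r_m\le C\sqrt{\frac{kp_{\max}}n}. \tag{3}$$

Because $w_m$ does not involve the coefficients, (3) remains true when they are chosen after the innovations have been seen.

**Remark 1.** The dependence on $k$ and $n$ in (3) is sharp. Take standard Gaussian white noise with $2\le k<n$, and let $j=\lfloor k/2\rfloor$. After centering, the first $j$ coordinates of $z_t$ and the last $j$ coordinates of $z_{t-1}$ span independent uniform subspaces of $\mathbb R^{n-1}$. The sum of their canonical correlations is at most $k\bar r_1$. It is distributed as
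$$\|G_0(G^TG)^{-1/2}\|_1\ge\|G_0\|_1/\|G\|,$$
where $G$ is an $(n-1)\times j$ Gaussian matrix with top square block $G_0$. The right side has expectation of order $j^{3/2}/\sqrt n$. Thus, at a bounded fitted order, no dynamics and no innovation law produce more spurious correlation on average than Gaussian white noise does, up to a constant factor.

## 4 A distribution-free estimator of VAR order

Theorems 1 and 2 suggest selecting the last lag at which the loss visibly drops:
$$\hat p=\max\{m\le p_{\max}:\bar r_m>\lambda\},\qquad \max\emptyset=0 .$$
Only least squares fits are needed to compute it.

**Theorem 3 (Consistency of the order estimate).** *Under Assumptions 1 and 2, let $p_0\le p_{\max}<n/k$ and $\lambda>0$. Then*
$$\mathbb P(\hat p>p_0)\le\frac C\lambda\sqrt{\frac{kp_{\max}}n}.$$
*If $p_0\ge1$, then also*
$$\mathbb P(\hat p\ne p_0)\le\frac C\lambda\sqrt{\frac{kp_{\max}}n}+\mathbb P\big(\beta<8(p_0+1)\lambda\big).$$

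For example, take $\lambda=(kp_{\max}/n)^{1/4}$. Then $\hat p$ is consistent whenever $kp_{\max}=o(n)$, $p_0$ is bounded, and $\beta$ stays away from zero in probability. Every parameter, and the innovation law, may change with $n$. Smaller thresholds reach any signal of larger order than $\sqrt{kp_{\max}/n}$.

The condition on $\beta$ can be checked in three useful cases.

1. For invertible $S$,
$$\beta\ge\frac{\|A_{p_0}\|_1/k}{\operatorname{cond}(S)\,\big(1+\sum_i\|A_i\|^2\big)}.$$
2. If $A_i=a_iI$, which is always so for $k=1$, then $\beta=|a_{p_0}|/(1+\sum_ia_i^2)$ for every invertible $S$.
3. If $p_0=1$ and $a$ is an eigenvalue of $A_1$, then $k\beta\ge|a|/(1+|a|^2)$ for every invertible $S$. This follows by evaluating the quadratic forms $S^{-1}A_1$ and $W$ at an eigenvector.

### 4.1 Relationship with log determinant criteria

Consider minimizing
$$\log|\hat\Sigma_p|+c_np/n,\qquad 0\le p\le p_{\max}, \tag{4}$$
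with every model fitted on $t=p_{\max},\dots,n$. AIC, BIC and HQ correspond to $c_n=2k^2$, $k^2\log n$ and $2k^2\log\log n$. In fixed dimension, our bounds apply to these criteria as well.

**Corollary 2 (BIC and HQ).** *Fix $k$, $p_{\max}\ge p_0$ and coefficient matrices with arbitrary roots. Let the innovations be i.i.d. with any law not supported on an affine hyperplane. If $c_n\to\infty$, the probability that (4) overestimates $p_0$ tends to zero.*

*Suppose also that $c_n=o(n)$ and $A_{p_0}\ne0$. Then (4) is consistent in each of the following cases: the innovations have finite variance; $k=1$; or $p_0=1$ and $A_1$ is not nilpotent.*

In high dimensions the conclusion changes. A single correlation near one can make the drop in the log determinant arbitrarily large, whereas it contributes at most $1/k$ to $\bar r_m$.

**Proposition 1 (Failure of log determinant criteria).** *Fix $p_{\max}\ge1$ and let $\sqrt n\ll k\ll n$. For every deterministic sequence $c_n$, there is a sequence of i.i.d. processes, with all moments finite, for which (4) selects a positive order with probability tending to one.*

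These processes have $p_0=0$, and $\hat p$ is consistent for them by Theorem 3. This gives theoretical support to the move from determinants to traces made by MIC.

**Remark 2.** The estimator also tolerates additive regime switching means, similar to those simulated by Hellstern and Shojaie (2025). Add a matrix of rank $s$ to the data. Each matrix of at most $m$ lags changes by rank at most $sm$, so the projection onto its span changes by at most $2sm$ in $\|\cdot\|_1$. Each of the two residual projections is a difference of two such projections. Hence $\bar r_m$ changes by at most $8sm/k$. If $sp_{\max}/k=o(\lambda)$, consistency therefore survives a mean that moves among $s$ values at arbitrary times.

## 5 Discussion

The flatness of the loss beyond the true order holds path by path, with an error governed by the sample autocorrelations of the innovations. For exchangeable innovations, that error is at most of the Gaussian order $\sqrt{k/n}$ at each fixed lag, whatever the roots, the tails or the dependence between coordinates.

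The results have three limitations. We have not optimized the constants or studied finite-sample performance numerically, so the theory gives the scale of $\lambda$ rather than a calibrated value. Remark 1 shows that the rate is sharp for $\bar r_m$, but other statistics may detect weaker signals in narrower models. Finally, we have not analyzed the self-tuned penalty of MIC. Since Theorem 1 controls all overfitted lags at once, it may offer a route to a self-tuned choice of $\lambda$ with the same guarantees.

# Appendix

## A Assumptions

**Assumption 1.** The recursion (1) holds for some $\nu$, $A_1,\dots,A_{p_0}$, initial values $z_0,z_{-1},\dots$, and vectors $\epsilon_1,\dots,\epsilon_n$.

This is an algebraic condition. The initial values may depend on the innovations, so noncausal solutions of (1) are included.

**Assumption 2.** The law of $(\epsilon_1,\dots,\epsilon_n)$ is invariant under permutations of time.

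This covers every i.i.d. sequence. The coordinates of $\epsilon_t$ may be arbitrarily dependent and need not have a mean.

## B Writing the regressions as subspaces

Let $L$ be a unitary operator on a Hilbert space. Let $E$ be a subspace with orthonormal basis $e$, regarded as a matrix with $\kappa$ columns. Call a pair of finite-dimensional subspaces $(X,K)$ *admissible* if
$$K=X+E,\qquad L^{-1}X\subset K .$$
For such a pair put
$$F=K\ominus X,\qquad B=K\ominus L^{-1}X.$$
Then $\dim F=\dim B\le\kappa$ and $LK=X\oplus LB$.

Write $\rho_h=e^*L^he$ and $\mathbf H(e)=(\rho_{i+j-1}/(i+j-1))_{i,j\ge1}$. Let $\mu_e$ be the positive matrix measure with $\int\zeta^hd\mu_e=\rho_h$. For a smooth Hermitian function $\psi=\sum_h\psi_h\zeta^h$, let $\mathbf H^\psi=(\psi_{i+j-1})_{i,j\ge1}$. The lag $h$ occurs $h$ times in a Hankel matrix, so
$$\int\operatorname{Tr}\psi-\int\operatorname{Tr}(\psi\,d\mu_e)=-2\operatorname{Re}\operatorname{Tr}\big(\mathbf H^\psi\,\mathbf H(e)\big). \tag{5}$$
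We will combine (5) with the following consequence of von Neumann's trace inequality:
$$|\operatorname{Tr}(YY')|\le\max\{\|Y\|,\|Y\|_1/d\}\,\|Y'\|_{(d)}. \tag{6}$$

In the application, $L$ is the lag on $\ell^2(\mathbb Z)$ and $e$ has the rows $e_t^T$ of Section 3. Thus $\kappa\le3k$ and $\mathbf H(e)=\mathbf H_1$. Let $z$ have rows $z_t^T$ for $0\le t\le n$ and zero rows elsewhere. Let $\delta_t$ be the indicator of $t$, and let $\iota$ be the indicator of $\{1,\dots,n+1\}$. Note that $L^{-1}\iota=\iota+\delta_0-\delta_{n+1}$. Define
$$\mathcal D_m=\operatorname{span}\{\iota,\ L^j\delta_0,\ L^j\delta_{n+1}:0\le j<m\}.$$
Projecting $\mathcal D_m$ out of $z,Lz,\dots,L^mz$ restricts these sequences to $m\le t\le n$ and centers them there. By (1),
$$z-\sum_{i=1}^{p_0}L^izA_i^T\equiv\epsilon^c\pmod{\mathcal D_{\max(p_0,1)}}, \tag{7}$$
where $\epsilon^c$ has rows $(\epsilon_t-\bar\epsilon)^T$ for $1\le t\le n$ and zero rows elsewhere.

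We use two choices of $K$:
$$K=\mathcal D_m+\operatorname{span}(z,\dots,L^{m-1}z)\quad(m>p_0), \tag{8}$$
$$K=\mathcal D_{p_0}+\operatorname{span}(z,\dots,L^{p_0}z)\quad(p_0\ge1). \tag{9}$$
In each case, let $X$ be spanned by the same list with $z$, $\delta_0$ and $\delta_{n+1}$ removed. Both pairs are admissible by (7). Their dimensions satisfy $\dim K\le5km$ and $\dim K\le5kp_0$, respectively.

## C Proofs

Section C.1 proves Theorem 1 from two lemmas, whose proofs follow in Section C.2. Section C.3 proves Theorem 2, and Section C.4 proves the remaining statements.

### C.1 Pathwise flat loss

**Lemma 1.** *Let $(X,K)$ be admissible, and suppose that $X$ contains no eigenvector of $L$. Then*
$$\|P_FLP_B\|_1+\|P_F(I-P_E)P_B\|_1\le C\|\mathbf H(e)\|_{(\dim K)}.$$

**Lemma 2.** *For the sequence $e$ of Section 3 and any admissible pair with $\dim K\le5km$,*
$$\|P_FLP_B\|_1+\|P_F(I-P_E)P_B\|_1\le Ckw_m.$$

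**Proof of Theorem 1.** We first treat $m>p_0$. We then show that the sample covariance of the lags has few small eigenvalues, and use this to treat $m=p_0$.

*Step 1: superfluous lags.* Use the pair (8), and put $X_1=X+\operatorname{span}(\delta_0,\delta_{n+1})$. The residuals of $z_t$ span $F_1=K\ominus X_1$. The columns of $L^mz$ lie in $LK=X\oplus LB$. Hence the span of the residuals of $z_{t-m}$ is the bijective image under $P_{X_1}^\perp$ of a subspace $B'\subset LB$.

For a unit vector $y\in B'$, put $s=\|P_{F_1}y\|^2$ and $s'=\|P_{X_1}y\|^2$. Since $y\perp X$, we have $s+s'=\|P_Fy\|^2\le1$. The squared cosine between $P_{X_1}^\perp y$ and $F_1$ is $s/(1-s')$, which is at most $s+s'$. By the min–max principle, each $r_{m,i}$ is at most the corresponding singular value of $P_FLP_B$. Lemma 2 gives $\bar r_m\le Cw_m$.

*Step 2: few small eigenvalues.* Write $p=p_0$. Fix $\theta\in(0,1)$, and let $w$ be the expression in braces in (2) with $m=p$. It suffices to prove the lower bound with $w$ in place of $w_p$. Since $\beta\le1$, we may assume that $w\le1/40$ and that $S$ is invertible.

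Let $\ell=\lfloor p/(20w)\rfloor$, so that $\ell\ge p/(40w)$. We have $1-\theta\le w^4/p$, and hence $\theta^{2\ell}\ge1/2$. Rescaling rows and columns shows that the leading $\ell\times\ell$ block section of $\mathbf H_1$ has $\|\cdot\|_{(kp)}$ norm at most $2kw$.

Let $n_0$ be the number of eigenvalues below $1/2$ of the Gram matrix of $(e,Le,\dots,L^{\ell-1}e)$. Split the matrix of corresponding orthonormal eigenvectors into $\kappa\times n_0$ blocks $c_0,\dots,c_{\ell-1}$. Put $c(\zeta)=\sum_jc_j\zeta^j$ and $\psi=cc^*/\ell$. Then
$$0\preceq\psi\preceq I,\qquad \int\operatorname{Tr}\psi=\frac{n_0}\ell,\qquad\int\operatorname{Tr}(\psi\,d\mu_e)\le\frac{n_0}{2\ell}.$$

The matrix $\mathbf H^\psi$ is supported on its leading $\ell\times\ell$ blocks. Up to reordering, it is a submatrix of the positive semidefinite Toeplitz matrix of $\psi$ with $2\ell$ block rows. That matrix has norm at most one and trace $2n_0$. By (5) and (6),
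$$\frac{n_0}{2\ell}\le\max\Big\{4kw,\ \frac{8n_0w}{p}\Big\}.$$
Since $8w/p<1/(2\ell)$, it follows that $n_0/\ell\le8kw$.

Change the coordinates of $z_t$ so that $W=I$. This leaves $\bar r_p$, $\beta$ and $w$ unchanged. Put $a_0=S^{-1/2}$ and $a_i=-A_i^TS^{-1/2}$. Then
$$\sum_{i=0}^pa_ia_i^T=I,\qquad a_0a_p^T=-R,\qquad v\equiv\sum_{i=0}^pL^iz\,a_i\pmod{\mathcal D_p}. \tag{10}$$

Let $\mathcal D=\mathcal D_{\ell+p-1}$, which contains $L^j\mathcal D_p$ for $0\le j<\ell$. Define
$$\mathcal V=P_{\mathcal D}^\perp(v,\dots,L^{\ell-1}v),\qquad \mathcal Z_\ell=P_{\mathcal D}^\perp(z,\dots,L^{\ell+p-1}z).$$
Regressing the shifts of $v$ on the indicator columns of $(e,\dots,L^{\ell-1}e)$ leaves at most $n_0$ Gram eigenvalues below $1/2$. Indeed, appending the negated regression coefficients to a coefficient vector can only increase its norm. The space $\mathcal D$ has at most $2p$ further dimensions. Thus $\mathcal V^T\mathcal V$ has at most $n_0+2p$ eigenvalues below $1/2$.

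By (10), $\mathcal V=\mathcal Z_\ell\mathbf A$ for a banded matrix $\mathbf A$ with $\|\mathbf A\|^2\le p+1$. Setting $\gamma=1/(4(p+1))$, we obtain
$$\mathcal Z_\ell^T\mathcal Z_\ell\succeq2\gamma(I-P)$$
for a projection $P$ of rank at most $n_0+2p+kp$.

Now let $\mathcal Z=P_{\mathcal D_p}^\perp(z,\dots,L^pz)$ and $\Gamma=\mathcal Z^T\mathcal Z$. Each of the $\ell$ principal submatrices of $\mathcal Z_\ell^T\mathcal Z_\ell$ formed by $p+1$ consecutive lags is at most $\Gamma$. Averaging them gives $\Gamma\succeq2\gamma(I-\bar P)$, where $\bar P\succeq0$ and $\operatorname{Tr}\bar P\le(p+1)(n_0+3kp)/\ell$. The number $n_1$ of eigenvalues of $\Gamma$ below $\gamma$ therefore satisfies
$$n_1\le2\operatorname{Tr}\bar P\le C(p+1)kw. \tag{11}$$

*Step 3: the last true lag.* Let $\mathcal N$ be the span of the eigenvectors counted by $n_1$. Let $\pi$ project $\mathbb R^k$ onto $\{c:(c,0,\dots,0)\perp\mathcal N\}$, and let $\pi'$ project onto $\{c:(0,\dots,0,c)\perp\mathcal N\}$. Both projections have corank at most $n_1$. With $\Gamma^+$ the pseudoinverse, define
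$$Yc=\mathcal Z\Gamma^+(\pi c,0,\dots,0),\qquad Y'c=\mathcal Z\Gamma^+(0,\dots,0,\pi'c).$$
Both maps have norm at most $\gamma^{-1/2}$, and
$$\mathcal Z^TYc=(\pi c,0,\dots,0),\qquad \mathcal Z^TY'c=(0,\dots,0,\pi'c).$$

For the pair (9), their ranges $\mathcal Y$ and $\mathcal Y'$ lie in $F$ and $B$, respectively. Both are orthogonal to $\mathcal D_p$, so (10) gives $Y^TP_EY'=-\pi R\pi'$. By Lemma 2 and $\|R\|\le1$,
$$\|P_{\mathcal Y}P_{\mathcal Y'}\|_1\ge\|P_{\mathcal Y}P_EP_{\mathcal Y'}\|_1-Ckw\ge\gamma(\|R\|_1-2n_1)-Ckw .$$

Let $F_1$ and $B_1$ be the two residual spaces that define $\bar r_p$. Then $\mathcal Y\subset(F_1+B_1)\ominus B_1$ and $\mathcal Y'\subset(F_1+B_1)\ominus F_1$. By the principal angle decomposition, the nonzero canonical correlations of these two complements are among those of $F_1$ and $B_1$. Hence $k\bar r_p\ge\|P_{\mathcal Y}P_{\mathcal Y'}\|_1$, and (11) completes the proof. ∎

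### C.2 The two lemmas

The representation in the first proof and the dilation in the second come from the theory of contractions (Sz.-Nagy and Foias, 1970). The use of finite rank Hankel operators to measure the complexity of rational functions is also classical (Peller, 2003). We prove what is needed. Real spaces are complexified, which changes no singular values.

**Proof of Lemma 1.** Let $f$ and $b$ be orthonormal bases of $F$ and $B$. Write $\kappa'=\dim F$, which we may assume positive, and $d=\dim K$.

*Step 1: transfer functions.* The operator $T=L^{-1}P_X$ maps $K$ into itself. It satisfies $I-T^*T=P_F$ and $T^*b=0$. An eigenvector of $T$ with a unimodular eigenvalue would be an eigenvector of $L$ in $X$. Hence $T$ has spectral radius below one.

Iterating $y=P_Fy+LTy$ gives
$$y=\sum_{j\ge0}L^jff^*T^jy,\qquad y\in K .$$
Define $G(\zeta)=f^*(I-\zeta T)^{-1}$, $Q=Ge$, $\Theta=Gb$ and $q=QQ^*$. The expansion shows that
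$$d\mu_e=Q^*\,d\mu_f\,Q,\qquad f^*L^jb=\int\zeta^j\,d\mu_f\,\Theta .$$
On the circle, $I-T^*T=P_F$ gives
$$G^*G=\sum_{j\ge0}\zeta^jT^j+\sum_{j\ge1}\bar\zeta^jT^{*j}.$$
Thus $\int\operatorname{Tr}q=\kappa$ and $G^*Gb=(I-\zeta T)^{-1}b$. In particular, $\Theta$ is unitary on the circle. Moreover, $q\Theta=Q\,e^*(I-\zeta T)^{-1}b$ extends analytically to the disc. Evaluating at zero,
$$\int\Theta=f^*b,\qquad\int q\Theta=f^*P_Eb,\qquad\int\zeta\Theta=\int\zeta q\Theta=0. \tag{12}$$

*Step 2: a bounded test function.* Take $j\in\{0,1\}$ and a constant unitary matrix $O$. Let $\phi$ be the Hermitian part of $\zeta^j\Theta O$, and put $M=2I-\phi$. Then $I\preceq M\preceq3I$.

Fix a smooth function $\chi$ on $[0,\infty)$ with $\chi(x)=1/x$ for $x\ge1/6$, and $6\le\chi(x)\le1/x$ for smaller $x$. Define
$$N=Q^*M^{-1}Q,\qquad\psi=\chi(N).$$
Since $x\chi(x)\le1$, we have $Q\psi Q^*\preceq M$. Therefore
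$$\int\operatorname{Tr}(\psi\,d\mu_e)\le2\kappa'-\int\operatorname{Tr}(\phi\,d\mu_f). \tag{13}$$

Let $(s_i,u_i)$ be orthonormal eigenpairs of $M^{-1/2}qM^{-1/2}$, and put $x_i=u_i^*Mu_i\le3$. Since $u_i^*M^2u_i\ge x_i^2$,
$$\operatorname{Tr}\big(M(2I-q)\big)\le\sum_i(2x_i-s_ix_i^2)\le\sum_i\min\{6,1/s_i\}\le\sum_i\chi(s_i).$$
The spectrum of $N$ consists of the $s_i$ and $\kappa-\kappa'$ zeros. Hence
$$\int\operatorname{Tr}\psi\ge6(\kappa-\kappa')+4\kappa'-2\kappa-\int\operatorname{Tr}\big(\phi(2I-q)\big)\ge2\kappa'-\int\operatorname{Tr}\big(\phi(2I-q)\big).$$
Subtracting (13) and using (12), we obtain
$$\int\operatorname{Tr}\psi-\int\operatorname{Tr}(\psi\,d\mu_e)\ge
\begin{cases}\operatorname{Re}\operatorname{Tr}(f^*Lb\,O),&j=1,\\ \operatorname{Re}\operatorname{Tr}\big(f^*(P_E-I)b\,O\big),&j=0.\end{cases} \tag{14}$$
For suitable $O$, the right sides are the two norms in the lemma.

*Step 3: complexity of the test function.* Let $\Pi$ be the projection onto nonnegative frequencies in vector-valued $L^2$ of the circle. For a bounded matrix function $Y$, let $\deg Y$ be the rank of the commutator $[\Pi,Y]$. This degree is subadditive under sums and products. It is unchanged by adjoints and bounded inverses.

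The functions $Q$, $\Theta$ and $\zeta\Theta$ are analytic, and their Hankel matrices factor through $K$. Each therefore has degree at most $d$. It follows that $\deg M\le2d$ and $\deg N\le4d$. The unitary function $U=I-2i(N+iI)^{-1}$ also has degree at most $4d$. Consequently,
$$\|[\Pi,U^l]\|_1\le4d|l|\quad\text{for every integer } l.$$

The map $x\mapsto(x-i)/(x+i)$ sends $[0,\infty]$ to a closed arc. In this coordinate $\chi$ is smooth, including at $x=\infty$, and it extends smoothly to the circle. Thus $\psi=\sum_l\chi_lU^l$, where $\sum_l(1+|l|)|\chi_l|$ is an absolute constant. Since $\mathbf H^\psi$ is a corner of $[\Pi,\psi]$,
$$\|\mathbf H^\psi\|\le C,\qquad\|\mathbf H^\psi\|_1\le Cd .$$
By (5) and (6), the left side of (14) is at most $C\|\mathbf H(e)\|_{(d)}$. ∎

**Proof of Lemma 2.** Fix $\theta\in(0,1)$ and put $\tau=1-\theta^2$. Both norms in the lemma are at most $3k$, so we may assume $m(1-\theta)\le1$.

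Let $\omega$ be the coordinate function in $L^2$ of the circle with the Poisson density $\tau/|\omega-\theta|^2$, whose moments are $\theta^{|h|}$. The function $\varphi=(\omega-\theta)/\sqrt\tau$ is a unit vector orthogonal to the constants. On the tensor product of the two spaces, put $\tilde L=L\otimes\bar\omega$ and identify $y$ with $y\otimes1$.

Let $x$ be an orthonormal basis of $L^{-1}X$. Define $\tilde e=(e,\ x\otimes\varphi)$, let $\tilde E$ be its span, and put $\tilde K=X+\tilde E$. Since $\omega=\theta+\sqrt\tau\varphi$, the pair $(X,\tilde K)$ is admissible for $\tilde L$. Also $\|P_X\tilde LP_X\|\le\theta$, so Lemma 1 applies, with $\dim\tilde K\le10km$.

The new spaces satisfy $\tilde F\supset F$ and $\tilde B\supset B$, and
$$P_F\tilde LP_B=\theta P_FLP_B,\qquad P_F(I-P_{\tilde E})P_B=P_F(I-P_E)P_B .$$
For $h\ge1$, the Poisson moments give
$$\tilde e^*\tilde L^h\tilde e=\begin{pmatrix}\theta^h\rho_h&\sqrt\tau\,\theta^{h-1}e^*L^hx\\0&0\end{pmatrix}.$$
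Thus $\mathbf H(\tilde e)$ consists of $\mathbf H_\theta$ and a matrix $\mathbf H'$ built from the upper right blocks.

Block row $i$ of $\mathbf H'$ has rank at most $3k$ and squared Frobenius norm at most $6k\tau\theta^{2i-2}/i$. The first $m$ block rows therefore have $\|\cdot\|_1$ norm at most $Ck(m\tau)^{1/2}$. By Cauchy–Schwarz, $\sum_{i>m}\theta^{2i-2}/i\le(m\tau)^{-1/2}$. The remaining rows therefore have $\|\cdot\|_{(km)}$ norm at most $Ck(m\tau)^{1/4}$. Hence
$$\|\mathbf H(\tilde e)\|_{(10km)}\le C\big\{\|\mathbf H_\theta\|_{(km)}+k(m(1-\theta))^{1/4}\big\}.$$
Removing the factor $\theta$ from $\theta P_FLP_B$ costs at most $3k(1-\theta)$, which is absorbed. Taking the infimum over $\theta$ proves the lemma. ∎

### C.3 Distribution-free rate

The proof uses decoupling and symmetrization (see de la Peña and Giné, 1999), adapted to random permutations. It then truncates at a level proportional to the lag, as in proofs of the theorem of Hsu and Robbins (1947).

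**Proof of Theorem 2.** Since $w_m\le m^{1/4}$, we may assume $n\ge8$. Put
$$d=km,\qquad\sigma=\frac k{\sqrt{nd}},\qquad 1-\theta=\frac{(d/n)^2}{m}.$$
The second term in (2) is then $\sqrt{d/n}$. As $d\sigma=k\sqrt{d/n}$, it suffices to prove
$$\mathbb E\|\mathbf H_\theta\|_{(d)}\le Cd\sigma .$$

Condition on the unordered innovations. Then $(v_t)$ is a uniform permutation of fixed vectors with $\sum v_t=0$ and $\sum v_tv_t^T=I$. For every fixed set $\mathcal T$, the variance formula for sampling without replacement gives
$$\mathbb E\Big\|\sum_{t\in\mathcal T}v_t\Big\|^2\le k. \tag{15}$$

For $h\ge1$, let $\Lambda_h$ have entries $\theta^h/h$ on the antidiagonal $i+j-1=h$ and zeros elsewhere. Put $\Lambda_h=0$ for $h\le0$. Then $\|\Lambda_h\|_1\le1$ and $\|\Lambda_h\|_4=\theta^hh^{-3/4}$ for $h\geq 1$.

The matrix $\mathbf H_\theta$ has four parts. The first two are
$$\sum_{t,s}\Lambda_{t-s}\otimes v_tv_s^T\qquad\text{and}\qquad\sum_t\Lambda_t\otimes v_t. \tag{16}$$
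The third has the law of the transpose of the second. The fourth is $\Lambda_{n+1}$, whose norm $\|\cdot\|_{(d)}$ is at most $d/n\le d\sigma$. It remains to bound the two sums in (16).

*Step 1: symmetrization.* Choose disjoint sets $\mathcal I,\mathcal J\subset\{1,\dots,n\}$ of size $\lfloor n/4\rfloor$ uniformly at random. The first sum in (16) is a bounded multiple of the average of its restrictions to $\mathcal I\times\mathcal J$. By convexity, we may fix $\mathcal I$ and $\mathcal J$.

Let $\mathcal C$ be the complement of $\mathcal I\cup\mathcal J$. Choose an injection $t\mapsto t^\circ$ from $\mathcal I\cup\mathcal J$ into $\mathcal C$, and put $\xi_t=v_t-v_{t^\circ}$. Let $\bar v$ and $V$ be the empirical mean and covariance of $(v_t)_{t\in\mathcal C}$. For $t\in\mathcal I$ and $s\in\mathcal J$,
$$\mathbb E\big[\xi_t\xi_s^T\,\big|\,(v_u)_{u\notin\mathcal C}\big]=v_tv_s^T-v_t\bar v^T-\bar vv_s^T+\bar v\bar v^T-\frac V{|\mathcal C|-1}.$$
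Here $\|V\|_F\le2\sqrt k/n$, and (15) gives $\mathbb E\|\bar v\|^2\le4k/n^2$.

The $\Lambda_h$ have disjoint supports and satisfy $\|\Lambda_h\|_F^2\le1/h$. Apply (15) to the indices that occur at each lag, and then Cauchy–Schwarz. The last four terms contribute expected Frobenius norm at most $Ck\sqrt{\log n}/n$. Their contribution in $\|\cdot\|_{(d)}$ is therefore at most $Cd\sigma$. By Jensen's inequality, it suffices to bound
$$\mathbb E\Big\|\sum_{t\in\mathcal I,\,s\in\mathcal J}\Lambda_{t-s}\otimes\xi_t\xi_s^T\Big\|_{(d)}. \tag{17}$$

The second sum in (16) reduces to (17) in the same way, now with $\mathcal J=\{0\}$ and $\xi_0$ an independent random sign. Its error term is $\sum_{t\in\mathcal I}\Lambda_t\otimes\bar v$, which satisfies the same bound.

In both cases, the joint law of the $\xi$'s is invariant under individual sign changes, and under permutations within $\mathcal I$ and within $\mathcal J$. Over either set, $\sum\xi_t\xi_t^T\preceq2I$. With $u_t=\|\xi_t\|^2$, sums over either set therefore satisfy
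$$\sum_tu_t\le2k,\qquad\sum_{t,t'}(\xi_t^T\xi_{t'})^2\le4k. \tag{18}$$
In particular, $|\mathcal J|\,\mathbb Eu_tu_s\le Ck^2/n$ for $t\in\mathcal I$ and $s\in\mathcal J$. At most $|\mathcal J|$ pairs have a given lag $h=t-s$. We split the sum in (17) into three pieces.

*Step 2: short lags.* The terms with $h\le m$ occupy the first $m$ block rows. Block row $i$ has rank at most $k$. By sign symmetry, its expected squared Frobenius norm is at most $Ck^2/(ni)$. The expected $\|\cdot\|_1$ norm of this piece is therefore at most
$$C\sum_{i\le m}\sqrt{\frac{k^3}{ni}}\le Cd\sigma.$$

*Step 3: large terms.* The terms with $h>m$ and $\sqrt{u_tu_s}>\sigma h$ have total expected $\|\cdot\|_1$ norm at most
$$|\mathcal J|\sum_{h\ge1}\mathbb E\big[\sqrt{u_tu_s}\,1\{h<\sqrt{u_tu_s}/\sigma\}\big]\le\frac{Ck^2}{n\sigma}=Cd\sigma .$$

*Step 4: the remaining terms.* Call their sum $Z$. Since $\|Z\|_{(d)}\le d^{3/4}\|Z\|_4$, it suffices to show that
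$$\mathbb E\|Z\|_4^4\le Cd\sigma^4=\frac{Ck^3}{n^2m}.$$

Apart from truncation indicators, a term in the expansion of $\operatorname{Tr}(ZZ^TZZ^T)$ is
$$\operatorname{Tr}(\Lambda_{h_1}\Lambda_{h_2}\Lambda_{h_3}\Lambda_{h_4})\,(\xi_{s_1}^T\xi_{s_2})(\xi_{t_2}^T\xi_{t_3})(\xi_{s_3}^T\xi_{s_4})(\xi_{t_4}^T\xi_{t_1}).$$
Put $g_h=\theta^hh^{-3/4}$ for $h>m$ and $g_h=0$ otherwise. By Hölder's inequality, the trace factor is at most $g_{h_1}g_{h_2}g_{h_3}g_{h_4}$ in absolute value.

The indicators do not depend on signs. A term therefore has zero expectation unless every index occurs an even number of times. This leaves three cases.

(a) *One pair $(t,s)$ occurs four times.* The truncation bounds the total by
$$|\mathcal J|\,\mathbb E\Big[u_t^2u_s^2\sum_{h\ge\max(1,\sqrt{u_tu_s}/\sigma)}h^{-3}\Big]\le\frac{C\sigma^2k^2}{n}=Cd\sigma^4 .$$

(b) *Two distinct pairs $(t,s)$ and $(t',s')$ occur twice each.* The product of inner products is at most
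$$u_su_{s'}(\xi_t^T\xi_{t'})^2+u_tu_{t'}(\xi_s^T\xi_{s'})^2 .$$
By (18), the sum of this expression over all indices is at most $Ck^3$. Its expectation is constant within each pattern of equalities among the indices.

Within each pattern, the fraction of tuples with prescribed lags $(h,h')$ is at most $C/n^2$. Indeed, if $t\ne t'$, then $(s,s')$ and the lags determine $(t,t')$. If $t=t'$, then $s\ne s'$, so $|\mathcal J|=\lfloor n/4\rfloor$, and $t$ and the lags determine $(s,s')$. The total is therefore at most
$$\frac{Ck^3}{n^2}\Big(\sum_hg_h^2\Big)^2\le\frac{Ck^3}{n^2m}.$$

(c) *The four pairs form $\{t,t'\}\times\{s,s'\}$, with $t\ne t'$ and $s\ne s'$.* The product of inner products is at most $u_tu_{t'}u_su_{s'}$ in absolute value. By (18) and exchangeability, its expectation is at most $C(k/n)^4$. Young's convolution inequality gives
$$\sum_{s,s'}\Big(\sum_tg_{t-s}g_{t-s'}\Big)^2\le n\Big(\sum_hg_h^{4/3}\Big)^3\le n\Big(\sum_{h>m}\frac{\theta^h}h\Big)^3\le Cn\log^3\frac{2n}d\le\frac{Cn^2}d .$$
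The total is at most $Ck^4/(n^2d)=Cd\sigma^4$.

This proves the bound on $\mathbb Ew_m$. Inequality (3) follows from Theorem 1, because $w_m$ is nondecreasing in $m$. ∎

### C.4 Consequences for order selection

**Proof of Corollary 1.** Convergence of $n^{-1}\sum\epsilon_t\epsilon_t^T$ implies $\epsilon_n/\sqrt n\to0$. Hence $\rho_h\to0$ for each fixed $h\ge1$, including its boundary blocks. Since $\|\rho_h\|\le1$, dominated convergence gives
$$\|\mathbf H_\theta\|_1\le\sum_h\theta^h\|\rho_h\|_1\to0$$
for each $\theta<1$. Thus $w_m\to0$. Also $S/n\to\Sigma$, so $\beta$ has a positive limit. Theorem 1 gives both claims. ∎

**Proof of Theorem 3.** Let $C_0$ be the constant in Theorem 1, and consider the event $C_0w_{p_{\max}}<\lambda$. On this event, $\bar r_m<\lambda$ for all $p_0<m\le p_{\max}$. If also $\beta\ge8(p_0+1)\lambda$, then $\bar r_{p_0}>\lambda$. Markov's inequality and Theorem 2 bound the probability that the event fails. ∎

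**Proof of Corollary 2.** To work on the common sample, apply the theorems at lag $m$ after deleting the first $p_{\max}-m$ observations. The matrix $S$ is eventually invertible, almost surely.

The derivation of (11) did not use $A_p\ne0$, so it applies with $p=p_{\max}$. Together with Theorem 2, it shows that $n_1=0$ with probability tending to one. All the residual covariances are then invertible, and
$$\log|\hat\Sigma_{m-1}|-\log|\hat\Sigma_m|=-\sum_i\log(1-r_{m,i}^2). \tag{19}$$
For $m>p_0$, this is $O_P(1/n)$ by Theorem 2. Any $c_n\to\infty$ therefore excludes overestimation.

In each of the three stated cases, the bounds after Theorem 3 keep $\beta$ away from zero in probability. By Theorem 1, the same holds for (19) at $m=p_0$. All other decrements are nonnegative, so $c_n=o(n)$ excludes underestimation. ∎

**Proof of Proposition 1.** Let the entries $z_{t,i}$ be independent copies of $b+\sigma g$. Here $b$ is Bernoulli with mean $1/n$, $g$ is an independent standard Gaussian variable, and $\sigma>0$.

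The number of coordinates with exactly one nonzero Bernoulli variable is $(e^{-1}+o_P(1))k$. The locations of these spikes are independent and uniform. Split these coordinates into two equal groups. With probability tending to one, the first group occupies a number of distinct times of order $k$. Since $k^2/n\to\infty$, with probability tending to one some spike of the second group falls at a time $t>p_{\max}$ immediately after a spike of the first.

On this event, for fixed $n$, the largest canonical correlation at lag one tends to one as $\sigma\to0$. By (19), the drop in the log determinant then tends to infinity. Choose $\sigma=\sigma_n$ so small that the drop exceeds $c_n/n$ with conditional probability at least $1-1/n$. Then (4) prefers order one to order zero with probability tending to one. ∎
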